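\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Gradient descent in narrow deep matrix factorization:\\ When large initialization stalls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient descent (GD) for factorizing a low-rank $d\times d$ matrix into $L\ge3$ layers from a random initialization of constant scale. The depth, the width, the singular values of the target and a small step size are fixed while $d\to\infty$. For three layers with Gaussian Xavier initialization, GD approaches the error of the best rank-$n$ approximation in $O(\log d)$ steps and then stalls for $\Omega(d)$ steps. The number $n$ can be read off the initial middle layer. For large widths it is asymptotically a fraction $1/2-1/\pi$ of the width. At every depth, with Gaussian outer layers and slightly perturbed orthogonal inner layers of equal gain, GD needs $\Theta((\log d)^{2-2/L})$ steps to beat the zero matrix by a fixed margin. This becomes $\Theta(\log d)$ if one outer gain is lowered and $\Theta(d)$ if one inner gain is lowered. In the last case, shrinking the initialization shortens the wait exponentially, with a sharp transition at an explicit scale of order $(\log d)^{-1/L}$.
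\end{abstract}

\section{Introduction}

Low-rank matrices are routinely fitted by writing them as products of thin factors and running gradient descent (GD) on the factors. With two factors, a random start is often enough. Fast convergence is known for rank-one problems \citep{chen2019} and, when the start is very close to the origin, for general rank \citep{stoger2021}.

\citet{chen2024} took up the \emph{large} initializations used for neural networks, whose norm does not shrink with the dimension $d$. For the symmetric two-factor problem they showed that eigenvectors are still learned one at a time. Under an assumption on the transitions between saddle points, they obtained a running time logarithmic in $d$. They closed by asking what a large initialization does to GD in deep matrix factorization.

One might expect it to help, because a deep network started at a small scale $\varpi$ needs about $\varpi^{-(L-2)}$ steps just to leave the origin \citep{jacot2021}. We show that it can be exponentially worse than a smaller one. Consider
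\begin{equation}\label{eq:f}
f(\theta)=\tfrac12\|W_L\cdots W_1-\Sigma\|^2,\qquad \theta=(W_1,\dots,W_L),\qquad \theta_{t+1}=\theta_t-\eta\nabla f(\theta_t),
\end{equation}
where $L\ge3$ and $\|\cdot\|$ is the Frobenius or Euclidean norm. The \emph{outer} layers are $W_1\in\R^{r\times d}$ and $W_L\in\R^{d\times r}$. The other, \emph{inner}, layers are $r\times r$. The target $\Sigma\in\R^{d\times d}$ has nonzero singular values $\lambda_1\ge\dots\ge\lambda_k>0$, and no gap between them is assumed. We initialize with
\begin{equation}\label{eq:init}
W_{1,0}=\varpi_1N_1^\top,\qquad W_{L,0}=\varpi_LN_L,\qquad W_{i,0}=C_i+N_i\quad(1<i<L),
\end{equation}
where $\varpi_1,\varpi_L>0$ and all entries of all $N_i$ are independent $\mathcal N(0,1/d)$. We call $(C_2,\dots,C_{L-1})$ the \emph{core}. The vanishing perturbation of the core only serves to give $\theta_0$ a density, and it can be dropped when the core is Gaussian. A core is \emph{orthogonal} if each $C_i$ is $\varpi_i>0$ times an orthogonal matrix. We then call $\varpi_1,\dots,\varpi_L$ the \emph{gains}.

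Throughout, $L$, $r$, $\lambda_1,\dots,\lambda_k$, $\varpi_1$, $\varpi_L$, the core and $\eta$ are fixed, and $d\to\infty$. Constants may depend on the fixed quantities but not on $d$. We write
\[
f_n^*=\tfrac12\sum_{i>n}\lambda_i^2,\qquad \epsilon_*=\lambda_k^2/27,\qquad \tau=\min\{t: f(\theta_t)\le f_0^*-\epsilon_*\}.
\]
Thus $f_n^*$ is the smallest loss at rank $n$, and $\tau$ is the first time at which GD beats the zero matrix by a fixed margin.

\subsection{Our contribution}

\begin{theorem}[Informal]
In the regime above, with a small enough constant step size, the following hold with probability arbitrarily close to one.
\begin{enumerate}
\item Let $L=3$ and use Gaussian Xavier initialization. Let $n$ count the singular values of the initial middle layer that exceed $\sqrt2$. From step $C\log d$ to step $cd$, the loss is within $\epsilon$ of $f_n^*$. As $r$ grows, $n/r\to1/2-1/\pi$.
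\item Let $L\ge3$ and let the core be orthogonal. If all gains are equal, then $\tau=\Theta((\log d)^{2-2/L})$. Lowering one outer gain by any fixed amount gives $\tau=\Theta(\log d)$. Lowering one inner gain instead gives $\tau=\Theta(d)$.
\item In the last case, multiply the initialization by $(\beta/\log d)^{1/L}$. For an explicit $\beta_c$, we have $\tau=\Theta((\log d)^{2-2/L})$ if $\beta<\beta_c$ and $\tau=d^{1-\beta_c/\beta+o(1)}$ if $\beta>\beta_c$.
\end{enumerate}
\end{theorem}

Property 1 says that a standard initialization of the simplest deep model leaves about $82\%$ of the width unusable for $\Omega(d)$ steps. It also gives a width threshold. A target of large fixed rank $k$ is fitted in logarithmic time when $r/k$ stays above $2\pi/(\pi-2)\approx5.5$, and needs $\Omega(d)$ steps when $r/k$ stays below it. Property 2 shows that the order $d$ is attained. Property 3 locates the boundary between small and large initialization for these networks.

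The three properties have one cause. A large initialization represents a random matrix of constant norm that is nearly orthogonal to $\Sigma$. GD first erases this matrix, by driving the weakest layer to zero. If that layer is an outer one, GD arrives near a strict saddle and leaves quickly. If it is an inner one, the two outer layers are cut off from each other, and the saddle is flat to third order in the directions that matter.

\subsection{Related work}

Linear convergence for deep linear networks is known for wide networks \citep{duhu2019,hu2020}, from nearly balanced starts with a deficiency margin \citep{arora2019}, and under conditions on the imbalance between layers \citep{min2023}. These results do not cover hidden layers that are narrower than both the input and the output. For general widths, \citet{nguegnang2024} prove convergence to a critical point without a rate, and \citet{achour2024} classify the strict and non-strict saddles. Our results determine, for the cores considered here, which kind GD meets and what this costs.

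The lower bounds of \citet{shamir2019} and \citet{hu2020} are exponential in the depth. Escape from a small initialization is studied by \citet{saxe2014}, \citet{jacot2021} and \citet{rawal2026}. We are not aware of an earlier lower bound for \eqref{eq:f} that is polynomial in $d$ at fixed depth and constant scale.

The closest work on relative layer scales is \citet{kunin2024}. For a two-layer network with one hidden neuron, they find a delayed phase in which a small layer quickly equilibrates and the alignment then evolves slowly. That the fast equilibration of a layer squares a correlation also appears in \citet{bietti2022}, and \citet{benarous2021} relate the order of vanishing of a correlation to polynomial search times. \citet{lion2025} and \citet{wei2026} give upper bounds polynomial in the dimension for Riemannian methods on three-factor models with orthonormal outer factors.

We use three known tools: conservation of imbalances \citep{arora2018,du2018}, uniform length bounds for gradient trajectories \citep{kurdyka1998,josz2023}, and the two-point coupling argument of \citet{jin2017}. We prove the versions that we need.

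\subsection{Paper overview}

Section~\ref{sec:warm} explains the mechanism at width one and defines the index of a core. Section~\ref{sec:main} states the theorems, and Section~\ref{sec:sketch} states the main lemmas. Section~\ref{sec:end} lists what remains open. The Appendix contains complete proofs.

\section{A warm-up}\label{sec:warm}

\subsection{Width one}

This subsection is heuristic and is not used in the proofs. Take $L=3$, $r=1$ and $\Sigma=\lambda e_1e_1^\top$. Write the product as $w\,ab^\top$, and let $u,v$ be the first entries of $a,b\in\R^d$. Gradient flow gives
\[
\dot u=\lambda wv-w^2\|b\|^2u,\qquad \dot v=\lambda wu-w^2\|a\|^2v,\qquad \dot w=\lambda uv-\|a\|^2\|b\|^2w,
\]
and it conserves $\|a\|^2-w^2$ and $\|b\|^2-w^2$. The signals $u,v$ start at size $d^{-1/2}$. So at first $\|a\|^2$, $w^2$ and $\|b\|^2$ decrease at a common speed, until the smallest of them is nearly zero.

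If $w$ survives, then $(u,v)$ solves an unstable linear system and reaches constant size in time $\log d$. If $w$ is the smallest, it settles near $\lambda uv/(\|a\|^2\|b\|^2)$. Then $\dot u\propto uv^2$ and $\dot v\propto u^2v$, and the signals need time of order $d$.

\subsection{General width: Obstacles and the index}

For $r>1$, fast and slow directions can coexist. While the fast ones are learned, the layers move by a constant amount, and the Hessian has a negative eigenvalue of constant size for about $\log d$ steps. A direct Gr\"onwall bound on the slow signals therefore loses a power of $d$. We must show that they grow only by a constant factor.

Write $W_{l:i}=W_l\cdots W_i$. For a network $\theta$, let $W(\theta)=W_{L:1}$, $M(\theta)=W_{L-1:2}$ and $g(\theta)=\frac12\|W(\theta)\|^2$. Its \emph{imbalances} are
\[
D_i(\theta)=W_{i+1}^\top W_{i+1}-W_iW_i^\top,\qquad 1\le i<L.
\]
The \emph{model network} of a core is $(\varpi_1I,C_2,\dots,C_{L-1},\varpi_LI)$.

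\begin{definition}
A core is \emph{persistent} if every network with the imbalances of its model network, of any input and output dimensions, has invertible inner layers. It is \emph{collapsing} if the gradient flow of $g$ from its model network converges to a network with one inner layer equal to zero and all other layers invertible.

A core has \emph{index} $n$ if orthogonal changes of basis in the hidden spaces turn it into the direct sum of a persistent core of width $n$ and a collapsing core of width $r-n$. Either summand may be absent.
\end{definition}

\begin{proposition}\label{prop:index}
Let $\varpi_{\rm out}=\min\{\varpi_1,\varpi_L\}$.
\begin{enumerate}
\item[(a)] If $L=3$ and $\varpi_{\rm out}$ is not a singular value of $C_2$, the core has index $\#\{i:\sigma_i(C_2)>\varpi_{\rm out}\}$.
\item[(b)] An orthogonal core has index $r$ if every inner gain exceeds $\varpi_{\rm out}$. It has index $0$ if the smallest gain belongs to exactly one layer and that layer is inner.
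\item[(c)] The collapsing cores form an open set.
\end{enumerate}
\end{proposition}

In particular, almost every core has an index when $L=3$ or $r=1$.

\section{Random initialization}\label{sec:main}

\subsection{Large random initialization}

Our main theorem says that the index is the rank that GD can use before time $cd$.

\begin{theorem}\label{thm:main}
Initialize GD by \eqref{eq:init} with a core of index $n$. There is $\eta_0>0$ such that, for all $\eta\in(0,\eta_0]$ and $\epsilon,\delta\in(0,1)$, there are $c,C>0$ with the following property. For all large $d$, with probability at least $1-\delta$:
\begin{enumerate}
\item[(1)] $f(\theta_t)\ge f_0^*-\epsilon$ for $t\le c\log d$, and $f(\theta_t)\le f_n^*+\epsilon$ for $t\ge C\log d$;
\item[(2)] $f(\theta_t)\ge f_n^*-C/d$ for all $t\le cd$;
\item[(3)] if $n=0$, then $cd\le\tau\le Cd$.
\end{enumerate}
\end{theorem}

If $n\ge\min\{k,r\}$, GD thus reaches the global minimum value to any small fixed accuracy in $\Theta(\log d)$ steps. Otherwise it needs $\Omega(d)$ steps. For the scheme of \citet{glorot2010} this reads as follows.

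\begin{corollary}\label{cor:xavier}
Let all initial entries be independent centered Gaussians, of variance $2/(d+r)$ in the outer layers and $1/r$ in the inner layers.
\begin{enumerate}
\item[(a)] For $L=3$, the conclusions of Theorem~\ref{thm:main} hold with $n=\#\{i:\sigma_i(W_{2,0})>\sqrt2\}$ and with $\eta_0$ depending also on $\delta$. The law of $n$ depends only on $r$. It satisfies $\PP(n=r)\le(2/e)^{r^2/2}$, and $n/r\to1/2-1/\pi$ in probability as $r\to\infty$.
\item[(b)] For all $L\ge3$ and $r\ge1$ there is $p_0>0$ such that, for every small enough $\eta$, we have $\PP(cd\le\tau\le Cd)\ge p_0$ for some $c,C>0$ and all large $d$. For $r=1$, any $p_0<1-\PP(|\mathcal N(0,1)|>\sqrt2)^{L-2}$ is admissible.
\end{enumerate}
\end{corollary}

An orthogonal core with equal gains lies on the border between the two cases of Proposition~\ref{prop:index}(b). It has a time scale of its own.

\begin{theorem}\label{thm:bal}
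Initialize GD by \eqref{eq:init} with an orthogonal core and $\varpi_1=\dots=\varpi_L$. For every small enough $\eta$,
\[
\tau=\frac{1+o_{\PP}(1)}{(2L-2)\eta}\Big(\frac{L\log d}{2\lambda_1}\Big)^{2-2/L}.
\]
\end{theorem}

\subsection{Between small and large initialization}

For an orthogonal core, let $q$ solve
\begin{equation}\label{eq:q}
\dot q=2\prod_{i=1}^L(\varpi_i^2-q),\qquad q(0)=0.
\end{equation}
It increases to $q_*=\min_i\varpi_i^2$. Put $m(s)=\prod_{1<i<L}(\varpi_i^2-q(s))^{1/2}$ and $\Psi(s)=\int_0^sm$. Define
\[
\beta_c=2\lambda_1\Psi(\infty)=\lambda_1\int_0^{q_*}\frac{dq}{(\varpi_1^2-q)(\varpi_L^2-q)\prod_{1<i<L}\sqrt{\varpi_i^2-q}}\in(0,\infty].
\]
This is finite exactly when the smallest gain belongs to a single layer and that layer is inner.

\begin{theorem}\label{thm:crit}
Let the core be orthogonal, and multiply the initialization \eqref{eq:init} by $\varpi=(\beta/\log d)^{1/L}$ for a fixed $\beta>0$. For every small enough $\eta$:
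\begin{enumerate}
\item[(a)] if $\beta<\beta_c$, then $\tau=(1+o_{\PP}(1))\,\eta^{-1}s_\beta\,(\beta^{-1}\log d)^{2-2/L}$, where $2\lambda_1\Psi(s_\beta)=\beta$;
\item[(b)] if $\beta>\beta_c$, then $\tau=d^{\,1-\beta_c/\beta+o_{\PP}(1)}$.
\end{enumerate}
\end{theorem}

For a rank-one target, GD reaches any fixed accuracy within $O(1)$ steps after $\tau$ (Appendix~\ref{app:basic}). In that case our estimates of $\tau$ are estimates of the whole training time.

\section{Proof sketch}\label{sec:sketch}

After rotating the input and output spaces, we may assume that they are $\R^{k+r}$, that $\Sigma=\diag(\Lambda,0)$ with $\Lambda=\diag(\lambda_1,\dots,\lambda_k)$, and that
\[
W_L=\begin{pmatrix}U\\J\end{pmatrix},\qquad W_1^\top=\begin{pmatrix}V\\K\end{pmatrix},\qquad U,V\in\R^{k\times r},\quad J,K\in\R^{r\times r}.
\]
As in \citet{chen2024}, the top rows are the signal and the others are the noise. Now $f$ is a fixed polynomial, and $d$ enters only through $\theta_0=\theta^\circ+O_{\PP}(d^{-1/2})$. Here $\theta^\circ$ consists of the core, $U=V=0$, $J=\varpi_LI$ and $K=\varpi_1I$. Appendix~\ref{app:red} gives the details. All lemmas refer to this reduced space.

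\begin{lemma}\label{lem:basic}
There are $\eta_0\in(0,1]$ and $R_0,C,\chi>0$ such that the following holds for $\eta\le\eta_0$. On the ball $\cB=\{\|\theta\|\le R_0+1\}$ we have $\eta\,\sigma_1(\nabla^2f)\le1/2$. Every GD sequence with $\|\theta_0\|\le\|\theta^\circ\|+1$ satisfies
\begin{gather}
\|\theta_t\|\le R_0,\qquad \|D_i(\theta_t)-D_i(\theta_0)\|\le C\eta,\qquad f(\theta_{t+1})\le f(\theta_t)-\tfrac\eta2\|\nabla f(\theta_t)\|^2,\label{eq:descent}\\
\sum_{t_1\le t<t_2}\eta\|\nabla f(\theta_t)\|\le C\big(f(\theta_{t_1})-f(\theta_{t_2})\big)^\chi\qquad\text{for all }t_1<t_2.\label{eq:length}
\end{gather}
\end{lemma}

From now on, all GD sequences are of this kind, and $\eta_0$ may be decreased.

\subsection{The collapsing block stays silent}

Let the core have index $n$. Split the hidden spaces as $\R^n\oplus\R^{r-n}$, and the input and output spaces as $\R^{k+n}\oplus\R^{r-n}$. Each layer becomes a $2\times2$ block matrix. Write $\theta=(x,y,z)$, where $x=(X_i)$ collects the first diagonal blocks, $y=(Y_i)$ the second, and $z$ the off-diagonal blocks. The signal of the collapsing block is part of $z$. We have $\theta^\circ=(x^\circ,y^\circ,0)$. Let $y(s)$ be the gradient flow of $g$ from $y^\circ$, let $y^\infty$ be its limit, and let $j$ be the layer that vanishes there.

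Conjugating all layers by $\diag(I,-I)$ shows that $f$ is even in $z$. Also $f(x,y,0)=F(x)+g(y)$, where $F(x)=\frac12\|W(x)-\Sigma\|^2$ and $\Sigma$ is restricted to $\R^{k+n}$. With $H=\nabla_z^2f(x,y,0)$, one GD step is therefore
\begin{equation}\label{eq:yz}
y^+=y-\eta\nabla g(y)+O(\eta\|z\|^2),\qquad z^+=(I-\eta H)z+O(\eta\|z\|^3).
\end{equation}
The next lemma is the key step. Although $x$ passes saddles with negative curvature of constant size, the negative curvature in $z$ is controlled by the \emph{gradient} in $x$.

\begin{lemma}\label{lem:curv}
For each $a>0$ there is $C$ such that, if $(x,y,0)\in\cB$ and $\sigma_{\min}(M(x))\ge a$, then
\[
H\succeq-C\big(\|\nabla F(x)\|+\|M(y)\|\big)I.
\]
\end{lemma}

Conditions on an absent block are void. The gradient is summable by \eqref{eq:length}, whatever route $x_t$ takes, and $M(y_t)$ decays geometrically up to an error $O(\|z\|^2)$. This leads to the lower bound.

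\begin{lemma}\label{lem:confine}
There are $c,C>0$ such that, if $\eta\le\eta_0$, $\|\theta_0-\theta^\circ\|\le c$ and $\eta t\|z_0\|^2\le c$, then
\[
\|z_t\|\le C\|z_0\|,\qquad \sigma_{\min}(M(x_t))\ge c,\qquad \|M(y_t)\|\le C\big(e^{-c\eta t}+\|z_0\|^2\big).
\]
If also $\eta t\ge C$, then $\sigma_{\min}(Y_{i,t})\ge c$ for all $i\ne j$.
\end{lemma}

\subsection{The persistent block converges in logarithmic time}

While $M(x)$ is invertible, every critical point above the level $f_n^*$ is a strict saddle. The density of $\theta_0$ is at most polynomial in $d$, so the following volume bound suffices.

\begin{lemma}\label{lem:strict}
Fix $\eta\le\eta_0$ and $\ell>0$. Let $\cK\subset\{\|\theta\|\le R_0\}$ be compact, and suppose that $\nabla^2f$ has a negative eigenvalue at every critical point in $\cK$. There are an open set $\cK'\supset\cK$ and a constant $C$ with the following property for all $s\ge1$. The initial points whose GD sequence has length at most $\ell$ and lies in $\cK'$ for all $t\le Cs$ form a set of volume at most $e^{-s}$.
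\end{lemma}

\subsection{Leaving the plateau}

Let $E=f_0^*-f(\theta)$. Once $E$ is positive, its growth follows from two pointwise inequalities.

\begin{lemma}\label{lem:grad}
There is $c>0$ such that, for every $\theta\in\cB$ with $0<E\le\epsilon_*$ and every inner layer $j$,
\[
\|\nabla f\|^2\ge cE^2\qquad\text{and}\qquad\|\nabla f\|^2\ge c\,\alpha^2E^{3/2},\qquad\text{where }\alpha=\sigma_r(W_{L:j+1})\,\sigma_r(W_{j-1:1}).
\]
\end{lemma}

For $n=0$, we show that $E\ge cd^{-2}$ after $O(\log d)$ steps. The second inequality then gives $\tau=O(d)$. At a scale $\varpi\to0$, the signal is amplified by about $\exp(\lambda_1\Psi(\infty)/\varpi^L)$ before the inner layer vanishes. Comparing this factor with $\sqrt d$ gives $\beta_c$.

\section{Concluding remarks}\label{sec:end}

For the narrow deep factorizations studied here, the cost of a large initialization depends on which layer GD sacrifices when it erases the initial product. Several questions remain open.
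\begin{itemize}
\item For $0<n<\min\{k,r\}$ we bound the length of the stall only from below. For $n=0$ and $k\ge2$ we do not follow GD beyond $\tau$.
\item For $L\ge4$ and $r\ge2$, a Gaussian core need not have an index. There we obtain the stall only with positive probability.
\item The constants in Theorem~\ref{thm:main} are not explicit, and the width and the rank of the target are fixed. Targets with a dense tail of singular values, which \citet{chen2024} allow, are not covered.
\end{itemize}

\appendix
\section*{Appendix}

\section{Preliminary}

With $R=W-\Sigma$, the gradient in layer $i$ is $G_i=W_{L:i+1}^\top R\,W_{i-1:1}^\top$. Hence
\begin{equation}\label{eq:G}
W_{i+1}^\top G_{i+1}=G_iW_i^\top,\qquad G_LW_L^\top=RW^\top,\qquad W_1^\top G_1=W^\top R.
\end{equation}

\subsection{Reduction to a fixed dimension}\label{app:red}

GD commutes with orthogonal changes of basis in the input, output and hidden spaces. Deterministic changes also preserve the law of the $N_i$. So we may take $\Sigma=\diag(\Lambda,0)$, put a core of index $n$ in block form, and take $C_i=\varpi_iI$ for an orthogonal core.

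Let $\tilde J$ consist of the last $d-k$ rows of $W_{L,0}$. Rotate these coordinates so that $\tilde J$ becomes $J_0=(\tilde J^\top\tilde J)^{1/2}$ followed by zero rows. This does not change $\Sigma$. The zero rows have zero gradient and can be deleted. Do the same for $W_1^\top$. Then $\sqrt d\,(U_0,V_0)$ is a nondegenerate Gaussian whose law does not depend on $d$, and $\tilde J^\top\tilde J=\varpi_L^2I+O_{\PP}(d^{-1/2})$.

Let $u_i,v_i$ be the rows of $U,V$. Given $\delta>0$, there is $b$ such that for all large $d$ the event
\begin{equation}\label{eq:event}
\|\theta_0-\theta^\circ\|\le b\,d^{-1/2},\qquad \|u_{i,0}+v_{i,0}\|\ge b^{-1}d^{-1/2}\quad(i\le k)
\end{equation}
has probability at least $1-\delta/3$. We always work on this event.

Multiplying $J$ and $K$ on the left by orthogonal matrices is an isometry that preserves $f$. Apply independent Haar matrices in this way, and call the resulting initial point $\theta_0'$. By the Wishart formula, its $J$-part has density proportional to $|\det J|^{d-k-r}\exp(-d\|J\|^2/(2\varpi_L^2))$. This function has a maximum at a point $(\varpi_L+o(1))I$, and its logarithm has Hessian $O(d)$ nearby. It is therefore comparable to its maximum on a ball of radius $d^{-1/2}$, so the density is at most $Cd^{r^2/2}$. The same holds for $K$, and the other blocks are independent Gaussians. With $p$ the dimension of the reduced parameter space,
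\begin{equation}\label{eq:density}
\theta_0'\text{ has a density bounded by }Cd^{p/2}.
\end{equation}

Finally, put $P=W_L^\top W_L$ and $Q=W_1W_1^\top$. Then $E=\tr(\Lambda UMV^\top)-\frac12\|W\|^2$, and the signal rows obey
\begin{equation}\label{eq:rows}
u_i^+=u_i+\eta\big(\lambda_iv_iM^\top-u_iMQM^\top\big),\qquad v_i^+=v_i+\eta\big(\lambda_iu_iM-v_iM^\top PM\big).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

\begin{proof}
Let $a$ bound $f$ and all $\|D_i\|$ on the set of initial points. The set $\Omega=\{f\le a,\ \max_i\|D_i\|\le a+1\}$ is bounded. Otherwise, normalizing an unbounded sequence would give a network of norm one with $W=0$ and all $D_i=0$. But $D_i=0$ for all $i$ implies that $WW^\top=(W_LW_L^\top)^L$ and that all layers have the same norm, a contradiction.

Choose $R_0$ to bound $\Omega$. Choose $\eta_0\le1/(2a)$ so small that $\eta_0\|\nabla f\|\le1$ and $\eta_0\sigma_1(\nabla^2f)\le1/2$ on $\cB$. A step from $\Omega$ then lowers $f$ by an amount between $\frac\eta2\|\nabla f\|^2$ and $2\eta\|\nabla f\|^2$. By \eqref{eq:G}, it changes $D_i$ by $\eta^2(G_{i+1}^\top G_{i+1}-G_iG_i^\top)$. The accumulated change is at most $\sum_t\eta^2\|\nabla f(\theta_t)\|^2\le2a\eta\le1$. By induction the sequence stays in $\Omega$, and \eqref{eq:descent} holds.

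The gradient inequality of \citet{loj1965} states that every point $\theta'$ has a neighborhood on which $|f-f(\theta')|\le C\|\nabla f\|^\mu$ for some $\mu>1$. By compactness, there are a finite set $\mathcal V\subset\R$ and $\mu\in(1,2]$ with ${\rm dist}(f,\mathcal V)\le C\|\nabla f\|^\mu$ on $\cB$.

For $l\ge0$, consider the steps with $2^{-l-1}<\|\nabla f(\theta_t)\|\le2^{-l}$. Their intervals $[f(\theta_{t+1}),f(\theta_t)]$ have disjoint interiors and lie within $C2^{-l\mu}$ of $\mathcal V$. So over these steps $\sum\eta\|\nabla f\|^2\le C2^{-l\mu}$, and hence $\sum\eta\|\nabla f\|\le C2^{-l(\mu-1)}$. Let $\Delta=f(\theta_{t_1})-f(\theta_{t_2})$. Treating the steps with $\|\nabla f\|>2^{-l}$ by \eqref{eq:descent}, we bound the sum in \eqref{eq:length} by $C2^{-l(\mu-1)}+2^{l+1}\Delta$ for every $l\ge0$. Optimizing over $l$ gives \eqref{eq:length} with $\chi=1-1/\mu$.
\end{proof}

At a critical point, \eqref{eq:G} gives $W^\top R=0$ and $RW^\top=0$, so ${\rm rank}\,\Sigma={\rm rank}\,W+{\rm rank}\,R$. For $k=1$ the only critical values are thus $0$ and $f_0^*$. Then $\|\nabla f\|$ is bounded below on $\cB\cap\{\epsilon\le f\le f_0^*-\epsilon_*\}$, and GD reaches accuracy $\epsilon$ within $O(1)$ steps after $\tau$.

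\section{Proof of Proposition~\ref{prop:index}}

For a collapsing core, fix a closed ball $\cY$ around $y^\infty$ on which all layers other than the $j$-th are invertible. On $\cY$,
\begin{equation}\label{eq:comp}
\|Y_j\|,\quad\|M(y)\|,\quad\|W(y)\|,\quad\|\nabla g(y)\|\qquad\text{are comparable up to constants.}
\end{equation}
For the lower bound on $\|\nabla g\|$, use its $j$-th component $Y_{L:j+1}^\top W(y)Y_{j-1:1}^\top$.

\begin{proof}[Proof of Proposition~\ref{prop:index}]
For scalar layers $w_1,\dots,w_L$, the flow of $g$ lowers every $w_i^2$ at the same speed $2\prod_lw_l^2$, as in \eqref{eq:q}. Hence $w_i^2\to w_i(0)^2-\min_lw_l(0)^2$. A diagonal network evolves as a family of scalar ones.

(a) Diagonalize $C_2$ by its singular value decomposition. The block with entries below $\varpi_{\rm out}$ is collapsing by the previous paragraph. For the other block, $D_1\succ0$ if $\varpi_{\rm out}=\varpi_1$, and $-D_2\succ0$ if $\varpi_{\rm out}=\varpi_3$. Every network satisfies $W_2^\top W_2\succeq D_1$ and $W_2W_2^\top\succeq-D_2$, so this block is persistent.

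(b) The second claim follows from the scalar flow. For the first, note that $D_i=(\varpi_{i+1}^2-\varpi_i^2)I$. In a network with these imbalances, let $s_i$ be the smallest eigenvalue of an $r\times r$ Gram matrix of layer $i$, namely $W_1W_1^\top$ for $i=1$ and $W_i^\top W_i$ otherwise. The two Gram matrices of a square layer have the same spectrum, so $s_i-\varpi_i^2$ does not depend on $i$. As $s_1,s_L\ge0$, every inner layer has $s_i\ge\varpi_i^2-\varpi_{\rm out}^2>0$.

(c) By continuity, the flow from a nearby core comes arbitrarily close to $y^\infty$. In $\cY$, \eqref{eq:comp} shows that $\|W\|$ decays exponentially and that the speed is at most $C\|W\|$. So this flow stays in $\cY$ and converges to a point with $Y_j=0$.
\end{proof}

We also need a discrete and perturbed form of the last argument.

\begin{lemma}\label{lem:collapse}
For a collapsing core there are $c,C,\rho_0>0$ with the following property. Let $h\le c$, let $y_{t+1}=y_t-h\nabla g(y_t)+he_t$ for $t_0\le t<t_1$, and suppose that $\rho:=\|y_{t_0}-y^\infty\|+\sum_th\|e_t\|\le\rho_0$. Then for $t_0\le t\le t_1$,
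\[
y_t\in\cY,\qquad \|M(y_t)\|\le Ce^{-ch(t-t_0)}+C\max_{l<t}\|e_l\|,\qquad \sum_{l=t_0}^{t}h\|M(y_l)\|\le C\rho.
\]
\end{lemma}

\begin{proof}
For $y\in\cY$ and small $h$, we have $\|W(y-h\nabla g(y))\|^2\le\|W(y)\|^2-h\|\nabla g(y)\|^2$. By \eqref{eq:comp}, as long as $y_t\in\cY$,
\[
\|W(y_{t+1})\|\le(1-ch)\|W(y_t)\|+Ch\|e_t\|.
\]
Also $\|W(y_{t_0})\|\le C\rho$. Iterating and summing give the two bounds. By \eqref{eq:comp} the total displacement is at most $C\rho$, so for small $\rho_0$ the sequence never leaves $\cY$.
\end{proof}

\section{Analysis of large initialization}

\subsection{Proofs for Section~\ref{sec:sketch}}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
Expand $W(x,y,z)=W^{(0)}+W^{(1)}+W^{(2)}+\cdots$ by degree in $z$. Then
\[
\langle z,Hz\rangle=\|W^{(1)}\|^2+2\langle W^{(0)}-\Sigma,W^{(2)}\rangle,\qquad W^{(0)}-\Sigma=\diag(R_x,W(y)),
\]
where $R_x=W(x)-\Sigma$. The second diagonal block contributes $O(\|W(y)\|\,\|z\|^2)$, and $\|W(y)\|\le C\|M(y)\|$. The first diagonal block of $W^{(2)}$ is the sum over $i<l$ of
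\[
X_{L:l+1}\,Z_l^{12}\,Y_{l-1:i+1}\,Z_i^{21}\,X_{i-1:1},
\]
where $Z^{12}_l$ and $Z^{21}_i$ are off-diagonal blocks. We bound the inner product of each term with $R_x$.
\begin{itemize}
\item If $l<L$, the term begins with $X_L$. Since $\nabla_{X_1}F=M(x)^\top X_L^\top R_x$, we have $\|X_L^\top R_x\|\le\|\nabla F\|/a$.
\item If $i>1$, the term ends with $X_1$. Since $\nabla_{X_L}F=R_xX_1^\top M(x)^\top$, we have $\|R_xX_1^\top\|\le\|\nabla F\|/a$.
\item If $(i,l)=(1,L)$, the term contains the factor $Y_{L-1:2}=M(y)$.
\end{itemize}
In each case the inner product is $O((\|\nabla F(x)\|+\|M(y)\|)\|z\|^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:confine}]
Choose $S$ with $\|y(s)-y^\infty\|\le\rho_0/2$ for all $s\ge S$, and let $t_0=\lceil S/\eta\rceil$. For a small constant $\rho_1$, call $t$ \emph{good} if $\max_{l\le t}\|z_l\|^2\le\rho_1$ and $\sum_{l\le t}\eta\|z_l\|^2\le\rho_1$. Suppose that $t$ is good, and that $\eta_0$, $\rho_1$ and $\|\theta_0-\theta^\circ\|$ are small.

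The first diagonal block of $D_i(\theta)$ is $D_i(x)+O(\|z\|^2)$. By \eqref{eq:descent}, for $l\le t$,
\[
\|D_i(x_l)-D_i(x^\circ)\|\le C\big(\eta+\rho_1+\|\theta_0-\theta^\circ\|\big).
\]
By persistence and compactness, $\sigma_{\min}(M(x))$ is bounded below on the set of $x$ with $\|x\|\le R_0$ whose imbalances are close enough to those of $x^\circ$. Hence $\sigma_{\min}(M(x_l))\ge c$.

By \eqref{eq:yz} and Gr\"onwall's inequality, $\|y_l-y(\eta l)\|\le C(\eta+\rho_1+\|\theta_0-\theta^\circ\|)$ for $l\le\min\{t,t_0\}$. So if $t\ge t_0$, Lemma~\ref{lem:collapse} applies on $[t_0,t]$ with $h=\eta$ and $e_l=O(\|z_l\|^2)$. In either case $\sum_{l\le t}\eta\|M(y_l)\|\le C$.

Evenness in $z$ gives $\|\nabla F(x_l)\|\le\|\nabla f(\theta_l)\|+C\|z_l\|^2$. Since $\eta\sigma_1(H)\le1/2$, Lemma~\ref{lem:curv} and \eqref{eq:yz} yield
\[
\|z_{l+1}\|\le\Big(1+C\eta\big(\|\nabla f(\theta_l)\|+\|M(y_l)\|+\|z_l\|^2\big)\Big)\|z_l\|\qquad(l\le t).
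\]
All three terms have bounded sums, the first by \eqref{eq:length}. Thus $\|z_l\|\le C_1\|z_0\|$ for $l\le t+1$, where $C_1$ does not depend on $t$, $\eta$ or $\theta_0$. It follows that $t+1$ is good if $C_1^2\|z_0\|^2\max\{1,\eta(t+2)\}\le\rho_1$. By induction, all times in the statement are good when $c$ is small. The claims about $y_t$ follow from Lemma~\ref{lem:collapse}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:strict}]
We first show that each $\theta'\in\cK$ is the center of a ball in $\cB$ with the following property. The set of points whose iterates $0,\dots,T$ all lie in this ball has volume at most $Ce^{-cT}$.

If $\nabla f(\theta')\neq0$, every step in a small ball lowers $f$ by a fixed amount, so the set is empty for large $T$. Otherwise, let $\mathcal E$ be the eigenspace of the smallest eigenvalue of $\nabla^2f(\theta')$. The map $A=I-\eta\nabla^2f(\theta')$ acts on $\mathcal E$ as a scalar $a_1>1$, and on $\mathcal E^\perp$ with norm $a_2<a_1$. Choose $\zeta>0$ with $a_1-2\zeta>\max\{1,a_2+2\zeta\}$. In a small ball, the difference $\Delta$ of two GD sequences satisfies $\|\Delta^+-A\Delta\|\le\zeta\|\Delta\|$. If $\|\Delta_\perp\|\le\|\Delta_{\mathcal E}\|$, then
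\[
\|\Delta^+_{\mathcal E}\|\ge(a_1-2\zeta)\|\Delta_{\mathcal E}\|,\qquad\|\Delta^+_\perp\|\le(a_2+2\zeta)\|\Delta_{\mathcal E}\|,
\]
so this cone condition persists. Every slice of our set parallel to $\mathcal E$ therefore has diameter at most $C(a_1-2\zeta)^{-T}$. Fubini's theorem gives the volume bound.

Cover $\cK$ by finitely many of the concentric open balls of half the radius. Let $\cK'$ be their union and $\rho$ their smallest radius. We obtain sets $\mathcal Z_T$ of volume at most $Ce^{-cT}$ such that, from any point of $\cK'\setminus\mathcal Z_T$, GD travels a length at least $\rho$ within $T$ steps.

On $\cB$, a GD step shrinks distances by at most a factor $2$. So the initial points with $\theta_0,\dots,\theta_t\in\cK'$ and $\theta_t\in\mathcal Z_T$ have volume at most $C2^{pt}e^{-cT}$. Fix an integer $N>\ell/\rho$, and set $t_0=0$ and $t_{i+1}=t_i+\lceil C_2(t_i+s)\rceil$. For large $C_2$, this volume is at most $e^{-s}/N$ when $t=t_i$ and $T=t_{i+1}-t_i$. A sequence of length at most $\ell$ that lies in $\cK'$ up to time $t_N$ must have $\theta_{t_i}\in\mathcal Z_{t_{i+1}-t_i}$ for some $i<N$. Since $t_N\le Cs$, the lemma follows.
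\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Let $W=\sum_i\sigma_ia_ib_i^\top$ be a compact singular value decomposition, with at most $r$ terms and $\sigma_1$ largest. Put $\nu_i=a_i^\top\Sigma b_i$ and $\Gamma=\max_i\sigma_i|\nu_i-\sigma_i|$. Since $E=\sum_i\sigma_i\nu_i-\frac12\|W\|^2$, we have $|E-\frac12\|W\|^2|\le r\Gamma$. By \eqref{eq:G},
\begin{equation}\label{eq:outer}
C\|\nabla f\|^2\ge\|RW^\top\|^2+\|W^\top R\|^2\ge\sigma_i^2\big(\|Rb_i\|^2+\|R^\top a_i\|^2\big)\qquad\text{for all }i.
\end{equation}

Suppose first that $\Gamma\ge E/(2r)$. As $a_i^\top Rb_i=\sigma_i-\nu_i$, \eqref{eq:outer} gives $\|\nabla f\|^2\ge c\Gamma^2\ge cE^2$. Also $\|W\|^2\le6r\Gamma$, so the maximizing index has $(\nu_i-\sigma_i)^2\ge\Gamma/(6r)\ge cE$. The vector $a_i$ lies in the column space of $W_{L:j+1}$, and $b_i$ lies in the row space of $W_{j-1:1}$. Hence $\|G_j\|^2\ge\alpha^2(\nu_i-\sigma_i)^2\ge c\alpha^2E$.

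Suppose next that $\Gamma<E/(2r)$. Then $E\le\|W\|^2\le3E$, so $\sigma_1^2\ge E/r\ge2\Gamma$. This gives $\sigma_1/2\le\nu_1\le3\sigma_1/2\le\lambda_k/2$, where the last step uses $E\le\epsilon_*$. Since $\Sigma=\diag(\Lambda,0)$, we have $\|\Sigma b_1\|^2+\|\Sigma^\top a_1\|^2\ge2\lambda_k\nu_1$. Therefore
\[
\|Rb_1\|^2+\|R^\top a_1\|^2\ge\|\Sigma b_1\|^2+\|\Sigma^\top a_1\|^2-2\nu_1^2\ge\lambda_k\nu_1,
\]
and \eqref{eq:outer} gives $\|\nabla f\|^2\ge c\sigma_1^3\ge cE^{3/2}$. As $E$ and $\alpha$ are bounded, both claims hold in both cases.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
On the event \eqref{eq:event}, Lemma~\ref{lem:confine} applies for all $t\le cd$ and gives $\|z_t\|^2\le C/d$.

\emph{Part (2).} The matrix $W(x_t)$ has rank at most $n$. Hence $f(\theta_t)\ge F(x_t)-C\|z_t\|^2\ge f_n^*-C/d$.

\emph{Part (1).} By \eqref{eq:rows}, $\|(U,V)\|$ grows by at most a constant factor per step. Since $E\le C\|U\|\,\|V\|$, the first claim follows.

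For the second claim, take $c$ from Lemma~\ref{lem:confine}. Let $\cK_0$ be the set of points $(x,y,0)$ of norm at most $R_0$ with $\sigma_{\min}(M(x))\ge c$ and $f\ge f_n^*+\epsilon/2$. At a critical point in $\cK_0$ we have $\nabla g(y)=0$, so $g(y)=0$ by homogeneity, and $F(x)>f_n^*$. This is impossible for $n=0$. For $n\ge1$, the pair $(X_L,M(x)X_1)$ is a critical point of the two-layer problem, because $M(x)$ is invertible. Lemma~\ref{lem:two} below then gives a direction of negative curvature.

Let $\cK$ be the orbit of $\cK_0$ under the rotations of $J$ and $K$. Apply Lemma~\ref{lem:strict} with $s=p\log d$ and with $\ell$ from \eqref{eq:length}. Suppose that $f(\theta_t)>f_n^*+\epsilon$ at $t=\lceil Cs\rceil$. Then all earlier iterates have larger or equal loss, so they lie within $O(d^{-1/2})$ of $\cK_0$. For large $d$, the sequence started at $\theta_0'$ thus lies in $\cK'$ up to that time. By \eqref{eq:density}, this has probability at most $Cd^{p/2}e^{-s}=o(1)$. Since the loss is nonincreasing, the claim follows.

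\emph{Part (3).} The lower bound follows from part (2). As $n=0$, we have $z=(U,V)$, and \eqref{eq:rows} reads $z^+=(I-\eta A(\theta))z$. Here $A$ is continuous, $\|A(\theta)\|\le C\|M\|$, and $A=H$ when $z=0$.

Let $\bar\theta_t$ be the GD sequence from $\theta^\circ$. It has $z=0$, and $\|M(\bar\theta_t)\|\le Ce^{-c\eta t}$ by Lemma~\ref{lem:confine}. The invertible maps $T_t=\prod_{l<t}(I-\eta A(\bar\theta_l))$ therefore converge to an invertible map $T_\infty$. Put $\zeta=\sqrt d\,z_0$. For fixed $t_1$, continuity gives $\sqrt d\,z_{t_1}=T_{t_1}\zeta+o(1)$. For $t_1\le t\le\sqrt d$, Lemma~\ref{lem:confine} gives
\[
\sqrt d\,\|z_t-z_{t_1}\|\le C\sum_{t_1\le l<t}\eta\|M(y_l)\|\le Ce^{-c\eta t_1}+o(1).
\]
So by taking first $t_1$ and then $d$ large, we make $\sqrt d\,z_t$ as close to $T_\infty\zeta$ as we like on $[t_1,\sqrt d]$.

The vector $T_\infty\zeta$ is a nondegenerate Gaussian whose law does not depend on $d$. The polynomial map $(U,V)\mapsto U^\top\Lambda V$ is almost surely nonzero at it. Hence, outside a further event of probability $\delta/3$, we have $\|U_t^\top\Lambda V_t\|\ge c/d$ on $[t_1,\sqrt d]$. For large $t_1$, Lemma~\ref{lem:confine} also gives $\sigma_r(W_{i,t})\ge c$ there for all $i\ne j$. Lemma~\ref{lem:exit} below, with constant $a$, $\nu=c/d$ and $T=O(\log d)$, yields $\tau\le Cd$.
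\end{proof}

\subsection{Proof of Corollary~\ref{cor:xavier}}

\begin{proof}
Take \eqref{eq:init} with $\varpi_1=\varpi_L=\sqrt2$ and an independent core with $\mathcal N(0,1/r)$ entries. Its $O(d)$ variances differ from the Xavier variances by factors $1+O(1/d)$. The two laws thus have relative entropy $O(1/d)$ and total variation distance $o(1)$. Condition on the core and apply Theorem~\ref{thm:main}. After discarding a set of cores of arbitrarily small probability, first $\eta_0$ and then the other constants can be chosen independently of the core.

(a) Proposition~\ref{prop:index}(a) applies almost surely. With probability $1-o(1)$, the matrices $C_2$ and $C_2+N_2$ have the same number of singular values above $\sqrt2$. If $n=r$, then $r\|W_{2,0}\|^2>2r^2$. This variable is chi-squared with $r^2$ degrees of freedom, and Chernoff's bound gives $(2/e)^{r^2/2}$. As $r\to\infty$, the empirical distribution of the singular values converges in probability to the density $\pi^{-1}\sqrt{4-s^2}$ on $[0,2]$ \citep{mp1967}. Its mass on $[\sqrt2,2]$ is $1/2-1/\pi$.

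(b) By Proposition~\ref{prop:index}(b) and (c), the collapsing cores form a nonempty open set, which has positive probability. For $r=1$ the core is almost surely orthogonal with distinct inner gains. It is collapsing as soon as one of them is below $\sqrt2$.
\end{proof}

\subsection{Technical lemmas}

The first lemma is classical and goes back to \citet{baldi1989}. We include a proof that allows repeated singular values.

\begin{lemma}\label{lem:two}
Let $(A,B)$ be a critical point of $\frac12\|AB-\Sigma\|^2$, where $A$ has $n\ge1$ columns. If its value exceeds $f_n^*$, the Hessian there has a negative eigenvalue.
\end{lemma}

\begin{proof}
With $R=AB-\Sigma$ we have $A^\top R=0$ and $RB^\top=0$. So the nonzero singular values of $\Sigma$ are those of $AB$ together with those of $R$. Since the value exceeds $f_n^*$, we get $\sigma:=\sigma_1(R)>\sigma_n(AB)$. Take unit vectors with $Rv=-\sigma u$, so that $A^\top u=0$. In the direction $(ua^\top,bv^\top)$, the Hessian form equals $\|B^\top a\|^2+\|Ab\|^2-2\sigma a^\top b$. After replacing $(a,b)$ by $(sa,b/s)$ for a suitable $s$, it is negative provided that $\|B^\top a\|\,\|Ab\|<\sigma a^\top b$.

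If $A$ or $B^\top$ has a kernel, take $a=b\ne0$ in it. Otherwise let $u',v'$ be the $n$-th left and right singular vectors of $AB$, and take $a=A^\top u'$ and $b=Bv'$. Then $\|B^\top a\|=\|Ab\|=a^\top b=\sigma_n(AB)\in(0,\sigma)$.
\end{proof}

Fix $\eta\le\eta_0$ and write $E_t=f_0^*-f(\theta_t)$. By \eqref{eq:descent} and Lemma~\ref{lem:grad}, from a level $E\in(0,\epsilon_*]$ GD needs at most $C/E$ steps to double $E$ or to pass $\epsilon_*$. Summing over the doublings gives
\begin{equation}\label{eq:crude}
\tau\le t+C/E_t\qquad\text{whenever }E_t>0.
\end{equation}

\begin{lemma}\label{lem:exit}
There is $C$ with the following property. Let $j$ be an inner layer, let $a,\nu\in(0,1/2]$, and let $T\ge Ca^{-2L}\log(1/\nu)$ be an integer. Suppose that for $t_1\le t\le t_1+T$,
\[
\sigma_r(W_{i,t})\ge a\quad(i\ne j),\qquad \|U_t^\top\Lambda V_t\|\ge\nu\,\|W_{1,t}\|\,\|W_{L,t}\|.
\]
Then $\tau\le t_1+T+Ca^{-C}/\nu$.
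\end{lemma}

\begin{proof}
At a time $t$ in this interval, let $\Sigma_t$ be the orthogonal projection of $\Sigma$ onto
\[
\{W_LYW_1:Y\in\R^{r\times r}\}=\{W_{L:j+1}YW_{j-1:1}:Y\in\R^{r\times r}\}.
\]
Since $U^\top\Lambda V=W_L^\top\Sigma_tW_1^\top$, we have $\|\Sigma_t\|\ge\nu$. This space contains $W$, so $\|W-\Sigma_t\|^2=\|\Sigma_t\|^2-2E_t$. Hence
\[
\|G_j\|^2\ge a^{2L-2}\|W-\Sigma_t\|^2\ge a^{2L-2}(\nu^2-2E_t).
\]
By \eqref{eq:descent}, $\nu^2-2E_t$ contracts by the factor $1-\eta a^{2L-2}$ per step while it is positive. Thus $E_{t_1+T}\ge\nu^2/4$.

Let $E'=\min\{\epsilon_*,ca^{1/\chi}\}$ with $c$ small. After time $t_1+T$, and as long as $E_t\le E'$, \eqref{eq:length} keeps $\theta_t$ within $a/2$ of $\theta_{t_1+T}$. Then $\alpha\ge(a/2)^{L-1}$, and Lemma~\ref{lem:grad} gives $E_{t+1}\ge E_t+ca^{2L}E_t^{3/2}$. Doubling from level $E$ now takes at most $Ca^{-2L}E^{-1/2}$ steps, so $E'$ is reached within $Ca^{-2L}/\nu$ steps. We conclude by \eqref{eq:crude}.
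\end{proof}

\section{Analysis of vanishing scales}

In this section $C_i=\varpi_iI$. We write $z=(U,V)$ and let $y=(K^\top,W_2,\dots,W_{L-1},J)$ be the remaining square network. The flow $y(s)$ of $g$ from the model network $y^\circ$ has layers $(\varpi_i^2-q(s))^{1/2}I$, so $M(y(s))=m(s)I$.

\subsection{The linear phase}

Given a scale $\varpi\to0$, put $\kappa=\varpi^{-L}$ and $h=\eta\varpi^{2L-2}$. Then $\kappa\to\infty$ and $h\kappa\to0$. The sequence $\theta_t/\varpi$ is GD with step size $h$ for the target $\kappa\Sigma$. Here and in Appendix~\ref{app:crit}, $y$, $z$, $M$, $u_i$ and $v_i$ refer to this rescaled sequence, while $E_t$ keeps its meaning. So \eqref{eq:rows} holds with $(h,\kappa\lambda_i)$ in place of $(\eta,\lambda_i)$, and on bounded sets
\begin{equation}\label{eq:yres}
y^+=y-h\nabla g(y)+O(h\kappa\|z\|^2).
\end{equation}
Let $\xi_i=u_i+v_i$, $\omega_i=u_i-v_i$ and $t^\sharp=\min\{t:\|z_t\|^2\ge\kappa^{-1/4}\}$.

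\begin{lemma}\label{lem:linear}
Fix $S>0$ and $b_1\ge1$. Suppose that $y_0=y^\circ+o(1)$, that $t^\sharp>0$, and that $\xi_{i,0}\neq0$ and $\|\omega_{i,0}\|\le b_1\|\xi_{i,0}\|$ for all $i$. Then, uniformly in $t\le\min\{t^\sharp,S/h\}$,
\[
y_t=y(ht)+o(1),\qquad\log\frac{\|\xi_{i,t}\|}{\|\xi_{i,0}\|}=\kappa\lambda_i\big(\Psi(ht)+o(1)\big),\qquad\frac{\|\omega_{i,t}\|}{\|\xi_{i,t}\|}\le b_1e^{-ch\kappa t}+o(1).
\]
If moreover $ht^\sharp\to s\in(0,S)$, then $h\tau\to s$.
\end{lemma}

\begin{proof}
Assume inductively that $\sum_{l<t}h\kappa\|z_l\|^2\le\kappa^{-1/8}$. By \eqref{eq:yres} and Gr\"onwall's inequality, $y_l=y(hl)+o(1)$ for $l\le t$. At the steps $l<t$, \eqref{eq:rows} then becomes
\[
\xi_i^+=\big(1+h\kappa\lambda_im(hl)\big)\xi_i+e,\qquad\omega_i^+=\big(1-h\kappa\lambda_im(hl)\big)\omega_i+e',
\]
with $\|e\|+\|e'\|=o(h\kappa)(\|\xi_i\|+\|\omega_i\|)$. Note that $m\ge m(S)>0$ on $[0,S]$.

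Let $\varrho=\|\omega_i\|/\|\xi_i\|$. If $\varrho\le b_1$, then
\[
\|\xi_i^+\|=\big(1+h\kappa\lambda_im(hl)+o(h\kappa)\big)\|\xi_i\|,\qquad\varrho^+\le(1-ch\kappa)\varrho+o(h\kappa)\le b_1.
\]
Iterating gives the estimates up to time $t$. Moreover $\|z\|^2$ is comparable to $\sum_i\|\xi_i\|^2$, which grows by a factor at least $1+ch\kappa$ per step. If $t<t^\sharp$, this gives $\sum_{l\le t}h\kappa\|z_l\|^2\le C\|z_t\|^2\le C\kappa^{-1/4}$, which closes the induction.

Now suppose that $ht^\sharp\to s\in(0,S)$. Up to time $t^\sharp$ the rescaled sequence is bounded, so $E_t\le C/\kappa$ and $\tau>t^\sharp$. At time $t^\sharp$ we have $\|\omega_i\|=o(\|\xi_i\|)$ and $M=m(s)I+o(1)$. Hence $\sum_i\lambda_iu_iMv_i^\top\ge c\|z\|^2$, and
\[
E_{t^\sharp}\ge c\kappa^{-1}\kappa^{-1/4}-C\kappa^{-2}.
\]
By \eqref{eq:crude}, $\tau-t^\sharp=O(\kappa^{5/4})$. This is $o(1/h)$, because $1/h=\kappa^{2-2/L}/\eta$ and $2-2/L\ge4/3$.
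\end{proof}

\subsection{Proof of Theorem~\ref{thm:crit}}\label{app:crit}

\begin{proof}
Here $\kappa=\beta^{-1}\log d$, and the rescaled initial point satisfies \eqref{eq:event}. For any fixed $S$, Lemma~\ref{lem:linear} gives
\begin{equation}\label{eq:zsize}
\|z_t\|^2=d^{-1+2\lambda_1\Psi(ht)/\beta+o(1)}\qquad\text{for }t\le\min\{t^\sharp,S/h\}.
\end{equation}

(a) Take $S>s_\beta$. Since $\Psi$ is strictly increasing and $\kappa=d^{o(1)}$, \eqref{eq:zsize} gives $ht^\sharp\to s_\beta$. By Lemma~\ref{lem:linear}, $h\tau\to s_\beta$.

(b) Now $\beta_c<\infty$, so the core is collapsing. Put $\gamma=1-\beta_c/\beta\in(0,1)$. Fix a small $\epsilon\in(0,\gamma/4)$ and then a large $S$, and let $t_1=\lfloor S/h\rfloor$. By \eqref{eq:zsize}, $t^\sharp>t_1$ and $\|z_t\|^2\le d^{-\gamma+o(1)}$ for $t\le t_1$. By Lemma~\ref{lem:linear}, for large $S$,
\begin{equation}\label{eq:trace}
\tr(U^\top\Lambda V)=\tfrac14\sum_i\lambda_i\big(\|\xi_i\|^2-\|\omega_i\|^2\big)\ge2d^{-\gamma-\epsilon}\qquad\text{at time }t_1.
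\end{equation}

\emph{Lower bound.} We claim that $\|z_t\|^2\le d^{-\gamma+\epsilon}$ for $t\le d^{\gamma-2\epsilon}$. Suppose that this holds before a time $t>t_1$ in this range. Then $\sum_{l<t}h\kappa^2\|z_l\|^2\le1$. Lemma~\ref{lem:collapse} applies from time $t_1$ with $e_l=O(\kappa\|z_l\|^2)$, and gives
\[
\sum_{t_1\le l<t}h\kappa\|M_l\|\le C\kappa\|y_{t_1}-y^\infty\|+C.
\]
For large $S$ this is an arbitrarily small multiple of $\log d$. Since $\|z^+\|\le(1+Ch\kappa\|M\|)\|z\|$, the claim holds at time $t$. Thus the rescaled sequence is bounded up to time $d^{\gamma-2\epsilon}$. So $E_t\le C/\kappa$ there, and $\tau\ge d^{\gamma-2\epsilon}$.

\emph{Upper bound.} Let $T=\lceil\log^4d\rceil$. We show that $\tr(U^\top\Lambda V)$ loses almost nothing on $[t_1,t_1+T]$. Let $\bar y_t$ be GD for $g$ with step size $h$, started at $y^\circ$. Its layers are positive, decreasing multiples of the identity. On this interval, Gr\"onwall's inequality and Lemma~\ref{lem:collapse} give
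\[
\|M_t-M(\bar y_t)\|\le e^{Cht}d^{-\gamma/3},\qquad\|M_t\|\le Ce^{-c(ht-S)}+d^{-\gamma/3},
\]
where $c,C$ do not depend on $\epsilon$ or $S$. Use the first bound when $ht\le\gamma\log d/(6C)$, and the second otherwise. We get $M_t=\mu_tI+O(d^{-\gamma'})$ with $0\le\mu_t\le C$, where $\gamma'>0$ does not depend on $\epsilon$ or $S$. By \eqref{eq:rows},
\[
\langle u_i^+,v_i^+\rangle-\langle u_i,v_i\rangle\ge\Big(h\kappa\lambda_i\mu_t-C(h+h^2\kappa^2)\mu_t^2-Ch\kappa d^{-\gamma'}\Big)\big(\|u_i\|^2+\|v_i\|^2\big).
\]
As $h+h^2\kappa^2=o(h\kappa)$, the right side is at least $-d^{-\gamma'-\gamma+\epsilon}$ for large $d$. If $\epsilon<\gamma'/2$, \eqref{eq:trace} therefore gives $\tr(U^\top\Lambda V)\ge d^{-\gamma-\epsilon}$ on the whole interval.

The second hypothesis of Lemma~\ref{lem:exit} is invariant under rescaling, so it holds with $\nu=cd^{-\gamma-\epsilon}$. The first holds with $a=c\varpi$, because $y_t\in\cY$. Also $a^{-2L}\log(1/\nu)=O(\log^3d)=o(T)$. Hence $\tau\le d^{\gamma+\epsilon+o(1)}$. Since $\epsilon$ and $\delta$ are arbitrary, (b) follows.
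\end{proof}

\subsection{Proof of Theorem~\ref{thm:bal}}

\begin{proof}
We show that GD shrinks the network to a scale at which Lemma~\ref{lem:linear} applies. We begin in the original variables. GD for $g$ from $y^\circ$ produces networks $\bar y_t$ whose layers all equal $w_tI$, where $w_{t+1}=w_t(1-\eta w_t^{2L-2})$. For small $\eta$, $w_t$ decreases to zero. Taking increments of $w_t^{2-2L}$ and of $w_t^{-L}$ shows that, as $t\to\infty$,
\begin{equation}\label{eq:w}
w_t^{2-2L}\sim(2L-2)\eta t,\qquad\sum_{l<t}\eta w_l^{L-2}\sim\frac{w_t^{-L}}L,\qquad\sum_{l<t}\eta w_l^{2L-2}=O(\log t).
\end{equation}
Let $t_0$ be the first time at which $w_t^{-L}\ge L\log d/(8\lambda_1)$. Then $t_0=O(\log^2d)$.

We claim that $\|y_t-\bar y_t\|\le d^{-1/3}$ and $\|z_t\|^2\le d^{-1/2}$ for $t\le t_0$. Suppose that this holds before time $t$. By \eqref{eq:rows}, at the earlier steps,
\[
\xi_i^+=\big(1+\eta\lambda_iw^{L-2}-\eta w^{2L-2}\big)\xi_i+e,\qquad\omega_i^+=\big(1-\eta\lambda_iw^{L-2}-\eta w^{2L-2}\big)\omega_i+e',
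\]
with $\|e\|+\|e'\|=O(d^{-1/3})(\|\xi_i\|+\|\omega_i\|)$. For small $\eta$, both factors are at least $1/2$, and the first is the larger. So $\|\omega_i\|/\|\xi_i\|$ stays bounded, and
\[
\log\|\xi_{i,t}\|=-\tfrac12\log d+\lambda_i\sum_{l<t}\eta w_l^{L-2}+O(\log\log d).
\]
In particular $\|z_t\|^2\le d^{-3/4+o(1)}$. On the segment from $y_l$ to $\bar y_l$, the Hessian of $g$ is $O(w_l^{2L-2})$. Gr\"onwall's inequality and \eqref{eq:w} then give $\|y_t-\bar y_t\|\le Ct_0^Cd^{-1/2}$. This proves the claim. It also gives $E_t\le C\|z_t\|^2=o(1)$ for $t\le t_0$, so $\tau>t_0$.

Restart at time $t_0$ with the scale $\varpi=w_{t_0}$, so that $\kappa\sim L\log d/(8\lambda_1)$. Lemma~\ref{lem:linear} applies with all gains equal to one. In that case the flow has layers $w(s)I$, where
\[
w(s)^{2-2L}=1+(2L-2)s,\qquad\Psi(s)=\big(w(s)^{-L}-1\big)/L.
\]
At rescaled time $s$ after the restart, and up to $t^\sharp$, we obtain
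\[
\log\|z\|^2=-\log d+\frac{2\lambda_1\kappa}{L}\,w(s)^{-L}+o(\log d)=\Big(\frac{w(s)^{-L}}4-1+o(1)\Big)\log d.
\]
Thus $ht^\sharp\to s_*$, where $w(s_*)^{-L}=4$. By Lemma~\ref{lem:linear} and \eqref{eq:w},
\[
\tau\sim t_0+\frac{s_*}h\sim\frac{\kappa^{2-2/L}\big(1+(2L-2)s_*\big)}{(2L-2)\eta}=\frac{(4\kappa)^{2-2/L}}{(2L-2)\eta}.
\]
Since $4\kappa\sim L\log d/(2\lambda_1)$, the theorem follows.
\end{proof}

\end{document}
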